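\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\DL}{\mathbf{DL}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\non}{{\sim}}
\newcommand{\nt}{\mathop{\mathit{not}}}
\newcommand{\hd}{\hat{d}}
\newcommand{\he}{\hat{e}}
\newcommand{\Wt}{W_{\mathrm{team}}}
\newcommand{\Wi}{W_{\mathrm{ind}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Relative Expressiveness of Defeasible Logics\\ under Addition of Facts: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Maher (2012) states that the propositional defeasible logics of the framework $\DL$
with and without team defeat simulate each other, in polynomial time and with respect to addition of facts.
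We give a short, self-contained proof.
The inference rules of a logic are read as three-valued equations,
and these equations are written back as a defeasible theory, using only patterns of rules on which the logics agree.
One inequality, which comes from the acyclicity of the superiority relation, completes the argument.
The construction does not depend on the target logic.
It therefore also reproves the later result that $\DL(\partial)$, $\DL(\partial^*)$, $\DL(\delta)$ and $\DL(\delta^*)$
are all equally expressive in this sense.
\end{abstract}

\section{Introduction}

A defeasible logic draws a conclusion from a rule only after the rules for the opposite conclusion have been dealt with.
The four main logics of the framework $\DL$ \cite{flexf,TOCL10} do this in different ways.
In $\DL(\partial)$ and $\DL(\delta)$, different opposing rules may be overridden by different rules, which is called \emph{team defeat}.
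In $\DL(\partial^*)$ and $\DL(\delta^*)$, one rule must override them all.
Independently of this, $\DL(\partial)$ and $\DL(\partial^*)$ \emph{block ambiguity}: they ignore an opposing rule once its body is shown to be unprovable.
$\DL(\delta)$ and $\DL(\delta^*)$ \emph{propagate ambiguity}: they ignore it only when its body is shown to lack even a weaker property, called support.

Maher \cite{Maher12} proposed comparing these logics by polynomial-time translations of propositional theories
that remain correct when facts are added.
His main result (Theorems 6 and 8 there) is that such translations exist in both directions between $\DL(\partial)$ and $\DL(\partial^*)$,
and between $\DL(\delta)$ and $\DL(\delta^*)$.
He gives one transformation for each direction and verifies them in an online appendix.
A sequel \cite{Maher13} uses further transformations to show that all four logics are equally expressive in this sense.

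Here we prove these statements with one construction and two short lemmas.
We do not try to make one way of resolving conflicts imitate another.
Instead, we observe that all four logics can evaluate three-valued conjunction, disjunction and negation,
and that their own inference rules are formulas in these connectives.
The simulating theory evaluates those formulas on new propositions and copies the answers to the original literals.
The only place where something could go wrong is that the copies for a literal and for its complement might interfere,
and a single inequality excludes this.
Positive and negative conclusions are treated together, and no derivation is ever translated.
The argument is limited to addition of facts, and it uses no earlier result about defeasible logics.

The next section presents the logics as equations and proves the inequality.
We then recall the definition of simulation, give the construction and prove the theorem.
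A brief section shows that, between the two ambiguity propagating logics, conclusions about support can be preserved too.
We end by discussing earlier work and the origin of the ingredients.

\section{Defeasible Logic}

All theories are finite and propositional.
A \emph{defeasible theory} is a triple $D=(F,R,>)$, where $F$ is a set of literals (the facts), $R$ is a set of labelled rules,
and the \emph{superiority relation} $>$ is an acyclic relation on $R$.
A rule $r$ has a set $A(r)$ of literals as its body and a literal as its head.
It is strict ($\rightarrow$), defeasible ($\Rightarrow$) or a defeater ($\leadsto$).
We write $\non q$ for the complement of $q$, and $\Sigma=\Sigma(D)$ for the set of literals of $D$ and their complements.
$R[q]$ is the set of rules with head $q$.
$R_s[q]$ contains the strict ones among them, and $R_{sd}[q]$ those that are strict or defeasible.

Fix $d\in\{\partial,\partial^*,\delta,\delta^*\}$.
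The logic $\DL(d)$ uses the tag $\Delta$ for strict provability, the tag $d$ for defeasible provability,
and a tag $\hd$ to test the bodies of opposing rules.
For $\partial$ and $\partial^*$, $\hd$ is $d$ itself.
For $\delta$ and $\delta^*$, it is the support tag $\sigma$ or $\sigma^*$, respectively.
We regard $\Delta q$, $dq$ and $\hd q$, for $q\in\Sigma$, as \emph{variables}.
A \emph{conclusion} is $+x$ or $-x$, where $x$ is a variable.

\emph{Formulas} are built from variables with $\nt$ and finite conjunctions and disjunctions.
The empty conjunction is written $1$ and the empty disjunction $-1$.
For a tag $c$, let $cA(r)$ stand for $\bigwedge_{a\in A(r)}ca$.
Define
\begin{align*}
K(q) &= \bigvee_{r\in R_s[q]}\Delta A(r),\\
\Wt(q) &= \Bigl(\bigvee_{r\in R_{sd}[q]} dA(r)\Bigr)\wedge
   \bigwedge_{s\in R[\non q]}\Bigl(\nt \hd A(s)\vee\bigvee_{t\in R_{sd}[q],\ t>s} dA(t)\Bigr),\\
\Wi(q) &= \bigvee_{r\in R_{sd}[q]}\Bigl(dA(r)\wedge\bigwedge_{s\in R[\non q],\ r\not>s}\nt \hd A(s)\Bigr),\\
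S(q) &= \bigvee_{r\in R_{sd}[q]}\Bigl(\hd A(r)\wedge\bigwedge_{s\in R[\non q],\ s>r}\nt dA(s)\Bigr).
\end{align*}
The formula $W(q)$, which says that the rules for $q$ win, is $\Wt(q)$ for $\partial$ and $\delta$, and $\Wi(q)$ for $\partial^*$ and $\delta^*$.
Let $f_q$ be $1$ if $q\in F$ and $-1$ otherwise.
The \emph{equations of $D$ under $d$} are, for $q\in\Sigma$,
\begin{align}
\Delta q &= f_q\vee K(q), \label{eq:strict}\\
dq &= \Delta q\vee\bigl(\nt\Delta\non q\wedge W(q)\bigr), \label{eq:def}\\
\hd q &= \Delta q\vee S(q) \qquad\text{(only if $d$ is $\delta$ or $\delta^*$).} \label{eq:supp}
\end{align}

These equations express the inference rules, as follows.
A set $E$ of conclusions \emph{proves} a variable $x$ if $+x\in E$, and \emph{refutes} it if $-x\in E$.
The connective $\nt$ exchanges proof and refutation.
A conjunction is proved when all its members are proved and refuted when some member is refuted, and dually for a disjunction.
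For each equation $x=\varphi$, the set $\T_D(E)$ contains $+x$ iff $E$ proves $\varphi$, and $-x$ iff $E$ refutes $\varphi$.
The conclusions of $D$ form the least fixed point of $\T_D$.
This is the definition in \cite{Maher12}, clause by clause,
except that for $\partial^*$ and $\delta^*$ we have moved the condition on $\Delta\non q$ outside the quantifier over $r$, on which it does not depend.

A set of conclusions that never contains both $+x$ and $-x$ is a \emph{valuation}.
It gives $x$ the value $1$, $-1$ or $0$, according to whether it contains $+x$, $-x$ or neither.
Evaluate $\wedge$ as minimum, $\vee$ as maximum and $\nt$ as change of sign.
Then a formula is proved iff its value is $1$, and refuted iff its value is $-1$.
So $\T_D$ maps valuations to valuations, and it acts by evaluating the right sides of the equations.
We use two orders: the numerical order $\le$ on values, and inclusion of valuations.
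Enlarging a valuation never changes a nonzero value of a formula.
Hence any finite system with one equation $x=\varphi$ for each variable has a \emph{least solution} under inclusion,
reached in finitely many steps by iteration from the all-zero valuation.
\emph{The conclusions of $D$ are the least solution of its equations.}

We need only one property of this solution.

\begin{lemma}\label{lem:ineq}
In the least solution of the equations of $D$ under $d$, every $q\in\Sigma$ satisfies
\[ W(q)\ \le\ S(q)\ \le\ \nt W(\non q). \]
\end{lemma}

\begin{proof}
We first prove the inequalities in any valuation that satisfies
\begin{equation}\label{eq:inv}
da\le\hd a\quad\text{for all }a\in\Sigma.
\end{equation}
Each disjunct of $\Wi(q)$ is at most $\Wt(q)$, as one sees by taking $t=r$ whenever $r>s$.
So $\Wi\le\Wt$, and it suffices to treat $W=\Wt$.

For the second inequality, negating the conjunction over opposing rules in $\Wt(\non q)$ gives
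\[
\nt\Wt(\non q)\ \ge\ \bigvee_{r\in R[q]}\Bigl(\hd A(r)\wedge\bigwedge_{s\in R_{sd}[\non q],\ s>r}\nt dA(s)\Bigr)\ \ge\ S(q).
\]

For the first, let $\theta$ be the value of $\Wt(q)$. We may assume $\theta>-1$.
Then $X=\{t\in R_{sd}[q] : dA(t)\ge\theta\}$ is nonempty.
Since $>$ is acyclic, we can choose $r\in X$ maximal in $X$ for the transitive closure of $>$.
If $s\in R[\non q]$ and $s>r$, then no $t\in X$ has $t>s$, so the conjunct of $\Wt(q)$ for $s$ forces $\nt\hd A(s)\ge\theta$.
By (\ref{eq:inv}), $\nt dA(s)\ge\theta$ for all such $s$, and $\hd A(r)\ge\theta$.
Thus $S(q)\ge\theta$.

It remains to see that the least solution satisfies (\ref{eq:inv}).
This is trivial when $\hd=d$.
Otherwise, (\ref{eq:inv}) holds in the all-zero valuation, and each iteration preserves it,
because $W(q)\le S(q)$ makes the right side of (\ref{eq:def}) at most that of (\ref{eq:supp}).
\end{proof}

\section{Simulating Defeasible Logics}

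For a set $G$ of literals, let $D+G=(F\cup G,R,>)$.
The following is the notion of simulation in \cite[Definitions 1, 3 and 4]{Maher12}.

\begin{definition}\label{def:sim}
A theory $D'$ in $\DL(e)$ \emph{simulates} $D$ in $\DL(d)$ \emph{with respect to addition of facts} if the following holds
for every set of facts $G$ with $\Sigma(G)\cap\Sigma(D')\subseteq\Sigma(D)$, every $q\in\Sigma(D)$ and each sign:
\[
D+G\vdash\pm\Delta q\iff D'+G\vdash\pm\Delta q,
\qquad
D+G\vdash\pm dq\iff D'+G\vdash\pm eq.
\]
A \emph{polynomial simulation} of $\DL(d)$ by $\DL(e)$ computes such a $D'$ from each $D$, in time and size polynomial in the size of $D$.
Two logics are \emph{equally expressive} if each has a polynomial simulation by the other.
\end{definition}

The condition on $G$ keeps the new propositions of $D'$ out of the added facts.
The size of a theory is its number of symbols.

\section{Each Logic Simulates Every Other}

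Let $D=(F,R,>)$ be a theory in $\DL(d)$.
Let $\Phi$ consist of the variables of its equations and all subformulas of the right sides of (\ref{eq:def}) and (\ref{eq:supp}).
Take a new proposition $[\varphi]$ for each $\varphi\in\Phi$.
The theory $T_d(D)$ has the facts $F$ and the following rules.

\begin{enumerate}
\item\label{pt:read}
For each $q\in\Sigma$, the rule $q\rightarrow[\Delta q]$ and, superior to it, the rule $\Rightarrow\neg[\Delta q]$.
\item\label{pt:gates}
For each compound formula $\varphi\in\Phi$:
\[
\begin{array}{lll}
\text{if }\varphi=\varphi_1\wedge\dots\wedge\varphi_k, & [\varphi_1],\dots,[\varphi_k]\Rightarrow[\varphi]; &\\[2pt]
\text{if }\varphi=\varphi_1\vee\dots\vee\varphi_k, & [\varphi_i]\Rightarrow[\varphi] & \text{for }1\le i\le k;\\[2pt]
\text{if }\varphi=\nt\psi, & \Rightarrow[\varphi] & \text{and, superior to it, }[\psi]\Rightarrow\neg[\varphi].
\end{array}
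\]
\item\label{pt:loop}
For each equation $x=\varphi$ of the form (\ref{eq:def}) or (\ref{eq:supp}), the rule $[\varphi]\Rightarrow[x]$.
\item\label{pt:out}
For each strict rule $a_1,\dots,a_k\rightarrow q$ of $D$, the rule $[\Delta a_1],\dots,[\Delta a_k]\rightarrow q$.
For each $q\in\Sigma$, the rule $[W(q)]\Rightarrow q$.
\end{enumerate}
There are no other superiority statements, so the superiority relation is acyclic.

Point \ref{pt:read} supplies the input.
Its strict rule is always overridden in defeasible reasoning, so $[\Delta q]$ reports the strict status of $q$ and nothing else.
Points \ref{pt:gates} and \ref{pt:loop} evaluate the equations.
Point \ref{pt:out} returns the results to the original language.

\begin{example}\label{ex}
Let $d=\delta$, and let $D$ consist of
\[
r_1:\ \Rightarrow p\qquad r_2:\ \Rightarrow\neg p\qquad r_3:\ p\Rightarrow\neg q\qquad r_4:\ \Rightarrow q\qquad r_2>r_1.
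\]
Here $S(p)$ and $W(\neg q)$ simplify to $-1$, and $W(q)$ simplifies to $\nt\sigma p$.
Apart from intermediate propositions, the rules of $T_\delta(D)$ that decide $q$ are
\[
p\rightarrow[\Delta p]\qquad [\Delta p]\Rightarrow[\sigma p]\qquad \Rightarrow[\nt\sigma p]\qquad [\nt\sigma p]\Rightarrow q,
\]
together with $\Rightarrow\neg[\Delta p]$, superior to the first, and $[\sigma p]\Rightarrow\neg[\nt\sigma p]$, superior to the third.
All four logics refute $[\sigma p]$ and prove $q$, in agreement with $D\vdash+\delta q$.
When the fact $p$ is added they prove $[\sigma p]$ and refute $q$, in agreement with $D+\{p\}\vdash-\delta q$.
\end{example}

If $D$ has size $n$, the formulas (\ref{eq:def}) and (\ref{eq:supp}) have total length $O(n^2)$.
So $T_d(D)$ has size $O(n^2)$, and it can be written down in polynomial time.

\begin{theorem}\label{thm:main}
For all $d,e\in\{\partial,\partial^*,\delta,\delta^*\}$, the map $T_d$ is a polynomial simulation of $\DL(d)$ by $\DL(e)$
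with respect to addition of facts.
In particular, $\DL(\partial)$ and $\DL(\partial^*)$ are equally expressive, and so are $\DL(\delta)$ and $\DL(\delta^*)$.
\end{theorem}

Let $v$ be the least solution for $D$ under $d$, and $w$ the least solution for $T_d(D)$ under $e$.
We write $W'$ and $S'$ for the formulas $W$ and $S$ of $T_d(D)$ under $e$.
We first determine $w$ on the new propositions.

\begin{lemma}\label{lem:eval}
For all $q\in\Sigma$ and $\varphi\in\Phi$, we have $w(\Delta q)=v(\Delta q)$ and $w(e[\varphi])=w(\he[\varphi])=v(\varphi)$.
\end{lemma}

\begin{proof}
A new proposition $p$ occurs in one of two patterns, and in both the two forms of defeat coincide.
If there is no rule for $\neg p$, then, with $r$ ranging over the rules for $p$,
\[ W'(p)=\textstyle\bigvee_r eA(r),\qquad S'(p)=\bigvee_r\he A(r). \]
Otherwise there is one rule $r$ for $p$ and one rule $s$ for $\neg p$, with $s$ superior, and
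\[ W'(p)=eA(r)\wedge\nt\he A(s),\qquad S'(p)=\he A(r)\wedge\nt eA(s). \]
In point \ref{pt:read} the body of $s$ is empty, so both of these are $-1$.
Also, equation (\ref{eq:strict}) for $T_d(D)$ reads $\Delta\neg[\varphi]=-1$ for every $\varphi$, and $\Delta[\varphi]=-1$ unless $\varphi$ is some $\Delta q$.
Substituting these constants and simplifying does not change the set of solutions.
After doing so, the equations of $T_d(D)$ include
\begin{equation}\label{eq:sub}
\begin{aligned}
\Delta q&=f_q\vee\textstyle\bigvee_{r\in R_s[q]}\bigwedge_{a\in A(r)}\Delta[\Delta a], &\qquad
e[\textstyle\bigwedge_i\varphi_i]&=\textstyle\bigwedge_i e[\varphi_i],\\
\Delta[\Delta q]&=\Delta q, &
e[\textstyle\bigvee_i\varphi_i]&=\textstyle\bigvee_i e[\varphi_i],\\
e[\Delta q]&=\Delta[\Delta q], &
e[\nt\psi]&=\nt\he[\psi],\\
e[x]&=e[\varphi]\quad\text{for $x=\varphi$ as in point \ref{pt:loop}},
\end{aligned}
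\end{equation}
together with the same equations with $e$ and $\he$ exchanged. Let (\ref{eq:sub}) denote this whole subsystem.
Its right sides mention only its own variables, so, by iteration, $w$ restricts to its least solution.
Exchanging $e$ and $\he$ leaves the subsystem unchanged.
Its least solution is therefore \emph{symmetric}: it gives $e[\varphi]$ and $\he[\varphi]$ the same value.

Once $e$ and $\he$ are identified, (\ref{eq:sub}) is just the system (\ref{eq:strict})--(\ref{eq:supp}) with a name for each member of $\Phi$.
In detail, any solution $u$ for $D$ gives a symmetric solution $u'$ of (\ref{eq:sub}) by
\[ u'(\Delta q)=u'(\Delta[\Delta q])=u(\Delta q),\qquad u'(e[\varphi])=u'(\he[\varphi])=u(\varphi). \]
Conversely, given a symmetric solution $u'$, put $u(x)=u'(e[x])$ for each variable $x$ of $D$.
The right column of (\ref{eq:sub}) gives $u'(e[\varphi])=u(\varphi)$ by induction on $\varphi$.
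The left column then gives $u'(\Delta q)=u'(\Delta[\Delta q])=u(\Delta q)$ and says that $u$ solves (\ref{eq:strict})--(\ref{eq:supp}).
This bijection preserves inclusion in both directions, so it matches $v$ with the restriction of $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $G$ be a set of facts allowed by Definition \ref{def:sim}.
Its members outside $\Sigma$ occur in neither theory, even complemented, and can be ignored.
For $G\subseteq\Sigma$ we have $T_d(D)+G=T_d(D+G)$, because (\ref{eq:def}) and (\ref{eq:supp}) do not mention the facts.
Since $D$ is arbitrary, it is enough to compare $D$ with $T_d(D)$.

Let $q\in\Sigma$. Lemma \ref{lem:eval} gives $w(\Delta q)=v(\Delta q)$.
The rules of $T_d(D)$ for $q$ and $\non q$ are those of point \ref{pt:out}, and none is superior to another.
So, under either form of defeat, $W'(q)=\bigvee_r eA(r)\wedge\bigwedge_s\nt\he A(s)$,
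where $r$ ranges over the rules for $q$ and $s$ over those for $\non q$.
By Lemma \ref{lem:eval}, with the right side evaluated in $v$,
\[
w(eq)=\Delta q\vee\Bigl(\nt\Delta\non q\wedge\bigl(W(q)\vee K(q)\bigr)\wedge\nt W(\non q)\wedge\nt K(\non q)\Bigr).
\]
By (\ref{eq:strict}), $K(q)\le\Delta q$ and $\nt\Delta\non q\le\nt K(\non q)$, so both terms in $K$ are absorbed.
By Lemma \ref{lem:ineq}, $W(q)\wedge\nt W(\non q)=W(q)$.
What remains is the right side of (\ref{eq:def}).
Hence $w(eq)=v(dq)$.
\end{proof}

\section{Support}

Definition \ref{def:sim} compares strict and defeasible conclusions, and leaves out the auxiliary support tags.
When both logics have a support tag, two more rules for each literal make these agree as well.

\begin{proposition}\label{prop:supp}
Let $d,e\in\{\delta,\delta^*\}$.
For each $q\in\Sigma$, add to $T_d(D)$ the rules $[S(q)]\Rightarrow q$ and $\leadsto q$, both inferior to $[W(\non q)]\Rightarrow\non q$.
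This gives a polynomial simulation of $\DL(d)$ by $\DL(e)$, with respect to addition of facts,
in which the conclusions $\pm\hd q$ also correspond to $\pm\he q$ for all $q\in\Sigma$.
\end{proposition}

\begin{proof}
The superiority relation is still acyclic, additions are handled as before, and the subsystem (\ref{eq:sub}) is unchanged.
So Lemma \ref{lem:eval} still holds.
The defeater $\leadsto\non q$ has an empty body, and only $[W(q)]\Rightarrow q$ overrides it.
That rule also overrides $[S(\non q)]\Rightarrow\non q$.
Thus, under either form of defeat, with right sides evaluated in $v$,
\begin{align*}
w(W'(q))&=W(q)\wedge\nt W(\non q)\wedge\nt K(\non q),\\
w(S'(q))&=K(q)\vee W(q)\vee\bigl(S(q)\wedge\nt W(\non q)\bigr).
\end{align*}
The first line gives $w(eq)=v(dq)$ as above.
By Lemma \ref{lem:ineq} the second equals $K(q)\vee S(q)$, so $w(\he q)=v(\Delta q\vee S(q))=v(\hd q)$.
\end{proof}

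\section{Discussion}

The equal expressiveness asserted by Theorem \ref{thm:main} is due to Maher \cite{Maher12,Maher13}; the contribution here is the proof.
The proof in \cite{Maher12} has two unrelated transformations.
The first is verified by inductions on derivations, in both directions and for every kind of tagged literal,
and the second has its own verification.
In the present proof the source logic matters only in Lemma \ref{lem:ineq},
and the target logic only through three elementary patterns of rules.
This comparison is based on the main text of \cite{Maher12} and the stated results of \cite{Maher13}.
We have not examined their appendices, and nothing above depends on them.

There is a further reason to want an independent proof.
As printed in the arXiv version of \cite{Maher12}, the transformation for removing team defeat
does not simulate $\DL(\delta)$ by $\DL(\delta^*)$ on the theory of Example \ref{ex}.
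In the notation of that paper, the rule $R1_{21}$ is superior to no rule.
So $d(r_2,r_1)$, $d(r_2)$ and $p$ are all supported under $\sigma^*$, although $r_2>r_1$.
The rules $R1_{34}$ and $NF_3$, whose body is $p$, then block $d(r_3,r_4)$ and $\mathit{fail}(r_3)$.
The result is $-\delta^*q$, whereas $D\vdash+\delta q$.
This concerns only that construction. The statement itself is true, by Theorem \ref{thm:main}.

Each of our ingredients has a precedent.
The equations are a ground form of the metaprograms for $\DL$ \cite{MG99,flexf,TPLP06}, read in Fitting's three-valued semantics \cite{Fitting}.
A metaprogram covering all four logics at once, with a notion of support for the blocking logics, appears in \cite{GM17}.
Lemma \ref{lem:ineq} is a version, at the level of formulas, of the inclusion and consistency properties in \cite{TOCL10}.
Naming subformulas is Tseitin's device \cite{Tseitin}.
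The pair of rules in point \ref{pt:read} adapts the rules for $\mathit{strict}(q)$ in \cite{Maher12},
and the pair for negation is used there for $\mathit{fail}(r)$.
Maier \cite{Maier} translates in both directions between logic programs and other defeasible logics, under the well-founded semantics.
Maher \cite{Maher15} uses fragments on which several defeasible formalisms agree to transfer complexity bounds from abstract argumentation.
What we add is to compile the inference rules themselves into such a common fragment,
and to use Lemma \ref{lem:ineq} to recover the conclusions on the original literals.

The method depends on the rules of $D$ being fixed, since they are built into the formulas $W(q)$ and $S(q)$.
It does not give simulations with respect to addition of rules.
For that stronger notion, the blocking and propagating logics cannot simulate each other \cite{Maher12},
while the question of team defeat is treated in \cite{Maher13}.

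\section{Conclusion}

Every propositional theory in one of the four logics can be translated, in polynomial time, into a single theory
that has the same strict and defeasible conclusions on the original language in all four logics,
whatever facts from that language are added.
Under this notion of simulation, the equal expressiveness of logics with and without team defeat rests on two facts.
Each logic can evaluate the inference rules of the others,
and an acyclic superiority relation keeps the results for opposite literals from interfering.

\end{document}
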